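\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Sharp Thresholds for Ignoring Edge Dependence\\ in Sparse Probit Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the probit network model, edges are obtained by thresholding correlated normal variables.
We ask when the correlations can be ignored altogether.
Suppose that the edge probabilities are $n^{-\gamma+o(1)}$ with $1/2<\gamma\le1$ and that the latent
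covariance matrix has smallest eigenvalue $n^{-o(1)}$. Let $b_n$ be the largest sum of absolute
correlations between one edge indicator and all the others.
If $b_n\le n^{-\beta}$ with $\beta>1/2$, the total variation distance between the whole degree sequence
and that of the independent-edge model tends to zero.
If $\gamma=1$ and $\beta>3/5$, the same holds for the whole unlabelled network.
The pattern and signs of the correlations are otherwise arbitrary, and neither exponent can be lowered.
For $\gamma=1$ and summable latent correlations, the two exponents correspond to critical correlations $1/3$ and $1/4$.
Under the first condition, if the edge probabilities are of the same order and the expected degrees grow faster than $\log^2n$,
the moment estimator of the node parameters is asymptotically normal with the standard errors computed under independence.
\end{abstract}

\section{Introduction}

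Many models for degree heterogeneity give each node its own parameter and estimate it from the degree sequence.
Examples are the $p_1$ model [Holland and Leinhardt (1981)] and the $\beta$-model
[Chatterjee, Diaconis and Sly (2011)]. Their asymptotic theory is well developed
[Yan and Xu (2013), Wang, Zhang and Yan (2022)], but it assumes independent dyads.
This assumption is seldom believed, and it is important to know which conclusions survive without it.

Yan (2018) introduced a model in which the question can be posed precisely. Each dyad carries a latent normal variable,
the latent variables have a general covariance matrix, and an edge appears when its variable falls below the sum of two node parameters.
That paper gives a consistency theorem for the moment estimator when the correlations are all nonpositive, or all nonnegative and
exponentially small between adjacent dyads. It leaves open the limit law of this estimator and the behavior of its
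estimators of the correlation parameters.

Among later works, Shi, Zhang, Wang and Wang (2026) prove consistency in a multilayer probit block model, with rates governed by a
partition of the edges into independent sets. Wang, Leng and Yin (2026) obtain asymptotic normality for a fixed number of
parameters in dense probit networks with random node effects. Cantwell et al.\ (2020) describe the networks generated by exchangeable
correlations, and Stewart (2024) proves consistency of empirical degree distributions under dependence.
These results do not compare the full law of the degrees, or of the network, with its law under independence.

We make this comparison for sparse networks. Let all edge probabilities be $pn^{o(1)}$, where $p=n^{-\gamma}$ and $1/2<\gamma\le1$,
and let the covariance matrix have smallest eigenvalue $n^{-o(1)}$. Let $b_n$ be the largest sum of absolute correlations between
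an edge indicator and the remaining ones. We bound the total variation distance to the independent-edge model by
\[
\begin{array}{ll}
n^{1/2+o(1)}(b_n+p) & \text{for the degree sequence},\\[2pt]
n^{3/5+o(1)}(b_n+p) & \text{for the unlabelled network, when }\gamma=1,
\end{array}
\]
and show that both exponents are best possible.
When the first bound vanishes, every estimator, test and confidence region based on the degrees behaves as it does under independence.
When the second vanishes, so does every statistic that ignores node labels, including subgraph counts, spectra and component sizes.
In these regimes we answer both questions of Yan (2018). With comparable edge probabilities and degrees growing faster than $\log^2 n$,
the moment estimator has the usual normal limit. For the geometric covariance proposed there, the correlation parameter cannot be
estimated consistently from the degrees below an explicit critical value.

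That rare Gaussian exceedances are nearly independent goes back to Berman (1964). The closest result we know is due to
Holst and Janson (1990), who bound the distance from a number of exceedances to the Poisson law by a sum of covariances.
It puts a \emph{single} degree within $n^{o(1)}(b_n+p)$ of a Poisson variable.
First-order bounds of this kind [Barbour, Holst and Janson (1992)] add up the errors over nodes or over edges.
They give nothing of use here, because one latent correlation of constant size already makes $b_n\ge n^{-1+o(1)}$.
The labelled networks can in fact be asymptotically singular while both of our bounds vanish.
For independent edges, approximations of the whole degree sequence and of the whole graph are given by McKay and Wormald (1997)
and Janson (2010).

Our proofs borrow the tree interpolation of cluster expansions [Brydges (1986)], expansions in factorial cumulants [Barbour (1987)],
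and the convolution method of Poisson approximation [Le Cam (1960), Roos (1999)].
We add three things: a bound on the cumulants of low order by $b_n$ alone, a smoothing inequality for degree sequences that gains a factor
$\sqrt n$, and an averaging argument over nodes with nearby parameters.

Section \ref{sec:model} describes the model and the estimators. Section \ref{sec:asym} states the results,
Section \ref{sec:ext} adds covariates, and Section \ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\section{Model and estimation}\label{sec:model}

Let $\cE$ be the set of dyads $e=\{i,j\}$ on $n$ nodes. We observe edge indicators $A=(a_e)_{e\in\cE}$, with degree sequence
$d=(d_1,\dots,d_n)$. All parameters may depend on $n$.

\subsection{Model}

Let $(u_e)_{e\in\cE}$ be a centered normal vector with covariance matrix $\Sigma=(\sigma_{ef})$, where $\sigma_{ee}=1$. The probit network is
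\[
a_e=1(u_e\le\mu_e),\qquad \mu_{ij}=\alpha_i+\alpha_j .
\]
The edge probabilities are $p_e=\Phi(\mu_e)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density.
Put $q=\min_ep_e$. Let $A^0$ and $d^0$ be the network and degrees with the same $p_e$ and $\Sigma=I$.

\begin{condition}\label{c1}
For a fixed $\gamma\in(1/2,1]$ and $p=n^{-\gamma}$, we have $p_e=pn^{o(1)}$ uniformly in $e$.
\end{condition}

\begin{condition}\label{c2}
The smallest eigenvalue of $\Sigma$ is at least $n^{-o(1)}$.
\end{condition}

The case $\gamma=1$ includes bounded and polylogarithmic expected degrees. We measure dependence by
\[
b_n=\max_{e}\sum_{f\ne e}|\Corr(a_e,a_f)| .
\]
This quantity is easily read off from $\Sigma$. Write $\psi(r)=(1-r)/(1+r)$ and $\sigma^+=\max(\sigma,0)$.

\begin{lemma}\label{lem:corr}
Under Condition \ref{c1}, for each fixed $\rho<1$ and uniformly over pairs with $\sigma_{ef}\le\rho$,
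\[
|\Corr(a_e,a_f)|=|\sigma_{ef}|\;p^{\psi(\sigma_{ef}^+)}\,n^{o(1)} .
\]
\end{lemma}

Thus $b_n$ can be small although some latent correlations are of constant size, or all dyads are correlated with one another.
For example, let $\gamma=1$, let dyads sharing a node have latent correlation $n^{-\beta}$, and let all other pairs have
latent correlation $n^{-1-\beta}$, where $\beta>0$. Then $b_n=n^{-\beta+o(1)}$.

\subsection{Estimation}

The moment estimator $\widehat\alpha$ solves
\begin{equation}\label{eq:moment}
d_i=\sum_{j\ne i}\Phi(\widehat\alpha_i+\widehat\alpha_j),\qquad i=1,\dots,n .
\end{equation}
Yan (2018) also proposes parametric forms for $\Sigma$. One of them is the \emph{geometric covariance}
\begin{equation}\label{eq:ar}
\sigma_{ef}=\sigma_0^{|e-f|},
\end{equation}
where dyads are identified with their lexicographic ranks. The correlation parameters are estimated in a second stage by matching
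the sums $\sum_{e,f}a_ea_f$ or $\sum_{j\ne l}a_{ij}a_{il}$ to their expectations. These sums equal $(\sum_id_i/2)^2$ and $d_i(d_i-1)$.
Hence both stages use the data only through $d$.

\section{Asymptotic properties}\label{sec:asym}

Write $\TV(X,Y)$ for the total variation distance between the laws of $X$ and $Y$, and $[A]$ for the isomorphism class of $A$.

\begin{theorem}\label{thm:deg}
Under Conditions \ref{c1} and \ref{c2},
\[
\TV(d,d^0)\le n^{1/2+o(1)}(b_n+p).
\]
In particular, the distance tends to zero if $b_n\le n^{-\beta}$ for a fixed $\beta>1/2$.
\end{theorem}

\begin{theorem}\label{thm:graph}
Under Conditions \ref{c1} and \ref{c2} with $\gamma=1$,
\[
\TV([A],[A^0])\le n^{3/5+o(1)}(b_n+p).
\]
In particular, the distance tends to zero if $b_n\le n^{-\beta}$ for a fixed $\beta>3/5$.
\end{theorem}

In Theorem \ref{thm:deg} the degrees keep their labels. In both theorems the node parameters may all be different.
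Lemma \ref{lem:corr} turns the two exponents into critical correlations. Let
\[
\rho_\gamma=\frac{2\gamma-1}{2\gamma+1},
\]
so that $\gamma\psi(\rho_\gamma)=1/2$ and $\rho_1=1/3$. Note also that $\psi(1/4)=3/5$.

\begin{corollary}\label{cor:rho}
Assume Conditions \ref{c1} and \ref{c2}, that $\max_e\sum_f|\sigma_{ef}|\le n^{o(1)}$, and that $\sigma_{ef}\le\rho$ for all $e\ne f$,
with $\rho\ge0$ fixed. If $\rho<\rho_\gamma$, then $\TV(d,d^0)\to0$. If $\gamma=1$ and $\rho<1/4$, then $\TV([A],[A^0])\to0$.
\end{corollary}

To show that these constants cannot be improved we need one more example. Choose $\lfloor n/3\rfloor^2$ edge-disjoint triangles,
for instance from a Latin square. The \emph{triangle covariance} gives correlation $\rho$ to two sides of the same chosen triangle,
and correlation zero to all other pairs. Both this covariance and \eqref{eq:ar} have bounded row sums and satisfy Condition \ref{c2}
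when their parameter is fixed in $[0,1)$.

\begin{theorem}\label{thm:sharp}
Assume Condition \ref{c1} with equal node parameters, and fix $\rho\in(0,1)$. In both cases below, $b_n=n^{-\gamma\psi(\rho)+o(1)}$.
\begin{enumerate}
\item[(i)] For the geometric covariance with $\sigma_0=\rho>\rho_\gamma$, we have $\TV(d,d^0)\to1$.
\item[(ii)] For $\gamma=1$ and the triangle covariance, $\TV([A],[A^0])\to1$ if $\rho>1/4$.
The labelled networks satisfy $\TV(A,A^0)\to1$ for every $\rho>0$.
\end{enumerate}
\end{theorem}

Letting $\rho$ decrease to its critical value shows that the exponents $1/2$ and $3/5$ cannot be lowered.
We now return to the two stages of estimation.

\begin{theorem}\label{thm:clt}
Assume Conditions \ref{c1} and \ref{c2}, that $b_n\le n^{-\beta}$ for a fixed $\beta>1/2$, that $\max_ep_e=O(q)$, and that
$nq/\log^2n\to\infty$. With probability tending to one, \eqref{eq:moment} has a unique solution, and
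$\|\widehat\alpha-\alpha\|_\infty=O_p((nq)^{-1/2})$. For any fixed number of distinct nodes $i$, the variables
\[
\frac{\sum_{j\ne i}\phi(\widehat\alpha_i+\widehat\alpha_j)}{\sqrt{d_i}}\;(\widehat\alpha_i-\alpha_i)
\]
converge jointly in distribution to independent standard normal variables.
\end{theorem}

These standard errors require no knowledge of $\Sigma$. For the second stage the answer is negative.
By Corollary \ref{cor:rho} and the triangle inequality, two subcritical values of $\sigma_0$ give asymptotically the same law.

\begin{corollary}\label{cor:sigma}
Assume Condition \ref{c1} and \eqref{eq:ar}. No estimator of $\sigma_0$ based on $d$ is consistent at two distinct points of
$[0,\rho_\gamma)$, even if $\alpha$ is known. If $\gamma=1$, no estimator based on $[A]$ is consistent at two distinct points of $[0,1/4)$.
\end{corollary}

\section{Extensions}\label{sec:ext}

The proof of Theorem \ref{thm:deg} does not use the additive form of $\mu_{ij}$. The theorem therefore holds with arbitrary fixed
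dyadic covariates, provided the resulting edge probabilities satisfy Condition \ref{c1}.

Theorem \ref{thm:graph} extends to categorical attributes. Suppose that the nodes have fixed attributes $X_i$ taking $n^{o(1)}$ values, and that
\begin{equation}\label{eq:block}
\mu_{ij}=\alpha_i+\alpha_j+g(X_i,X_j)
\end{equation}
with $g$ symmetric. Then Theorem \ref{thm:graph} holds with $[A]$ the class of $A$ under attribute-preserving permutations,
and we prove it in this form. Model \eqref{eq:block} is a degree-corrected block model. So, under the conditions of
Theorem \ref{thm:graph} with $\beta>3/5$, the misclassification rate of any permutation-equivariant community detection method
has asymptotically the same law as with independent edges.

\section{Discussion}\label{sec:disc}

Below the thresholds, the analysis of a sparse probit network by its degrees, or by its unlabelled shape, needs no correction for dependence.
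For the same reason, latent correlations in the range of Theorem \ref{thm:graph} cannot explain transitivity or any other label-free feature.

The thresholds are sharp over the class of covariance matrices, but a particular matrix may remain invisible beyond them.
We do not treat the critical windows, which are hidden in the factors $n^{o(1)}$.
We also leave open the threshold for the unlabelled network when $\gamma<1$, and whether Condition \ref{c2} is needed.

\section{Appendix}

\subsection{Preliminaries}

We write $X\lesssim Y$ if $X\le n^{o(1)}Y$, uniformly over nodes, dyads and interpolation parameters. Constants are denoted by $C$. Put
\[
\varepsilon=b_n+p,\qquad t=\sqrt{2\log(1/p)} .
\]
Condition \ref{c1} gives $\mu_e=-(1+o(1))t$ uniformly in $e$. We often use $p\ge1/n$.

\begin{proof}[Proof of Lemma \ref{lem:corr}]
Write $\sigma=\sigma_{ef}$. The identity of Plackett (1954) reads
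\begin{equation}\label{eq:plackett}
\Cov(a_e,a_f)=\int_0^{\sigma}\frac{1}{2\pi\sqrt{1-r^2}}
\exp\Big\{-\frac{(\mu_e+\mu_f)^2}{4(1+r)}-\frac{(\mu_e-\mu_f)^2}{4(1-r)}\Big\}\,dr .
\end{equation}
On the range of integration the exponential is $\lesssim p^{2/(1+\sigma^+)}$. It is also $\gtrsim p^{2/(1+\sigma^+)}$ on the subinterval of length
$|\sigma|/\log n$ ending at $\sigma^+$. It remains to note that $2/(1+r)=1+\psi(r)$ and $\mathrm{Var}(a_e)=pn^{o(1)}$.
\end{proof}

\paragraph{Generating series.}
We identify a finite signed measure on multigraphs with its generating series in variables $z_e$, $e\in\cE$.
Multiplication of series is convolution of measures. The norm $\|\cdot\|$ is the sum of the absolute values of the coefficients in $z$.
It is submultiplicative, and probability laws have norm one. Let $x_e=z_e-1$ and $x^S=\prod_{e\in S}x_e$. For $U\subset\cE$ put
\[
P^U=\E\prod_{e\notin U}(1+a_ex_e),
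\]
so that $P=P^\emptyset$ is the law of $A$. With $\partial_e=\partial/\partial x_e$, we have $\|\partial_eP^U\|=p_e$ for $e\notin U$.
If $U=\{f_1,\dots,f_l\}$, telescoping gives
\begin{equation}\label{eq:restore}
P^U=P-\sum_{i=1}^l x_{f_i}\,\partial_{f_i}P^{\{f_1,\dots,f_{i-1}\}} .
\end{equation}
The substitution $x_e\mapsto sx_e$, $0\le s\le1$, retains each edge independently with probability $s$. It respects products and does not increase
the norm. Let $P_s$ be the image of $P$.

The factorial cumulants are the symmetric arrays $\kappa$ in the formal expansion
\[
\log P=\sum_{k\ge1}\frac{\cK_k}{k!},\qquad \cK_k=\sum_{e_1,\dots,e_k}\kappa(e_1,\dots,e_k)\,x_{e_1}\cdots x_{e_k}.
\]
In particular,
\begin{equation}\label{eq:K2}
\cK_1=\sum_ep_ex_e,\qquad \cK_2=\sum_{e\ne f}\Cov(a_e,a_f)x_ex_f-\sum_ep_e^2x_e^2 .
\end{equation}

\paragraph{Gaussian interpolation.}
Let $\eta=\min\{\lambda_{\min}(\Sigma)/2,\,1/\log n\}$, so that $1/\eta\lesssim1$.
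Write $u$ as the sum of $Y\sim N(0,\Gamma)$, where $\Gamma=\Sigma-\eta I$, and an independent $N(0,\eta I)$ vector. Then
\[
P^U=\E\prod_{e\notin U}\big(1+h_e(Y_e)x_e\big),\qquad h_e(y)=\Phi\big((\mu_e-y)/\sqrt\eta\big).
\]
For each value of $Y$ the product is a probability law. We use the standard interpolation formula: if $Y\sim N(0,\Gamma(\theta))$, where
$\Gamma(\theta)$ is affine in $\theta$ with constant diagonal, and $G$ is smooth with bounded derivatives, then
\begin{equation}\label{eq:interp}
\frac{d}{d\theta}\,\E G(Y)=\sum_{e<f}\frac{d\Gamma_{ef}}{d\theta}\;\E\frac{\partial^2G}{\partial y_e\partial y_f}(Y).
\end{equation}

\begin{lemma}\label{lem:decouple}
For every $U\subset\cE$,
\[
\Big\|P-P^U\prod_{e\in U}(1+p_ex_e)\Big\|\le4\sum_{e\in U}\sum_{f\ne e}|\Cov(a_e,a_f)|\lesssim|U|\,p\,\varepsilon .
\]
\end{lemma}

\begin{proof}
Multiply by $\theta\in[0,1]$ the off-diagonal entries of $\Gamma$ that have an index in $U$. The resulting matrix is a convex combination of two
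covariance matrices, and the endpoints give the two laws. Since $h_e'h_f'\ge0$ and $\|x_ex_f\|=4$, formula \eqref{eq:interp} shows that the pair $e,f$
contributes at most $4|\sigma_{ef}|\int_0^1\E[h_e'(Y_e)h_f'(Y_f)]\,d\theta$. By \eqref{eq:interp} for $G=h_eh_f$, this equals $4|\Cov(a_e,a_f)|$.
\end{proof}

\subsection{An expansion controlled by pairwise correlations}

Theorem \ref{thm:deg} is trivial when $\varepsilon>n^{-1/2}$, and Theorem \ref{thm:graph} is trivial when $\varepsilon>n^{-3/5}$.
We therefore work in one of two cases, each with an order $K$ and exponents $D_1,\dots,D_K$:
\[
\begin{array}{llll}
\text{(a)} & \varepsilon\le n^{-1/2}, & K=6, & (D_k)=(0,\ 0,\ 1/3,\ 3/4,\ 6/5,\ 3/2);\\[2pt]
\text{(b)} & \varepsilon\le n^{-3/5}, & K=3, & (D_k)=(0,\ 0,\ 1/5).
\end{array}
\]
Put $m_k=p^{1-D_k}\varepsilon^{k-1}$. Since $p\le\varepsilon$ and $D_k+D_l\le D_{k+l}$,
\begin{equation}\label{eq:submult}
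m_km_l\le m_{k+l}\qquad(k+l\le K).
\end{equation}
For $e\ne f$ let $r_{ef}=\sigma_{ef}$ if $\sigma_{ef}\ge0$, and $r_{ef}=|\sigma_{ef}|/\log n$ otherwise.
For a set $S$ of $k\ge2$ dyads define
\[
V(S)=k+2\sum_{\{e,f\}\subset S}r_{ef},\qquad
\omega(S)=p^{k^2/V(S)}\max_{T}\prod_{\{e,f\}\in T}r_{ef},
\]
where $T$ ranges over the trees with vertex set $S$.

\begin{lemma}\label{lem:tree}
In either case, for $2\le k\le K$ and every $e$, we have $\sum_{S\ni e,\,|S|=k}\omega(S)\lesssim m_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:plackett}, $\Cov(a_e,a_f)$ increases with $\sigma_{ef}$. A correlation above $1/2$ would thus give $b_n\gtrsim p^{1/3}\ge n^{-1/3}$,
which is excluded for large $n$. So Lemma \ref{lem:corr} applies to all pairs and gives
\begin{equation}\label{eq:row}
\max_e\sum_{f\ne e}r_{ef}\,p^{\psi(r_{ef})}\lesssim\varepsilon .
\end{equation}
As $p\ge1/n$, this forces $\max r_{ef}\le1/3+o(1)$ in case (a) and $\max r_{ef}\le1/4+o(1)$ in case (b).

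Let $T$ be a maximum spanning tree of $S$ for the weights $r_{ef}$, with weights $r_1\ge\dots\ge r_{k-1}$. It also maximizes the product of the weights.
Each $r_{ef}$ is at most the smallest weight on the path in $T$ from $e$ to $f$, and the $j$ heaviest links of $T$ connect at most $j(j+1)/2$ pairs.
With $r_k=0$, it follows that
\[
\sum_{\{e,f\}\subset S}r_{ef}\le\sum_{j<k}(r_j-r_{j+1})\frac{j(j+1)}2=\sum_{j<k}jr_j .
\]
Hence
\[
\omega(S)\le p^{1-D}\prod_{j<k}r_j\,p^{\psi(r_j)},\qquad
D=1+\sum_{j<k}\psi(r_j)-\frac{k^2}{k+2\sum_{j<k}jr_j}.
\]
By \eqref{eq:row}, removing one leaf at a time, the sum of $\prod_jr_jp^{\psi(r_j)}$ over all trees on $k$ dyads that contain $e$ is $\lesssim\varepsilon^{k-1}$.
So it suffices to show $D\le D_k+o(1)$. By continuity we may assume $r_1\le1/3$ in case (a) and $r_1\le1/4$ in case (b). For $k=2$ we have $D=0$.

In case (a), convexity gives $\psi(r)\le1-3r/2$ on $[0,1/3]$. Let $w=\sum_jr_j$. Since the $r_j$ decrease, $2\sum_jjr_j\le kw$. Therefore
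\[
D\le k-\frac{3w}2-\frac{k}{1+w}\le k+\frac32-\sqrt{6k}.
\]
The right side is below $0.26$, $0.61$ and $1.03$ for $k=3,4,5$, and equals $3/2$ for $k=6$.

In case (b) with $k=3$,
\[
\frac{\partial D}{\partial r_2}=\frac{36}{(3+2r_1+4r_2)^2}-\frac{2}{(1+r_2)^2}>0,
\]
because $3+2r_1+4r_2\le4(1+r_2)$. So we may take $r_2=r_1=r$, and then
\[
D=\frac{2r(1-r)}{(1+r)(1+2r)}=\frac15-\frac{(1-3r)(1-4r)}{5(1+r)(1+2r)}\le\frac15 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exp}
In either case, for $2\le k<K$,
\begin{equation}\label{eq:cum}
\max_e\sum_{e_2,\dots,e_k}|\kappa(e,e_2,\dots,e_k)|\lesssim m_k .
\end{equation}
Moreover, for $0\le s\le1$,
\begin{equation}\label{eq:ode}
\Big\|\frac{dP_s}{ds}-\sum_{k=1}^{K-1}\frac{s^{k-1}}{(k-1)!}\,\cK_kP_s\Big\|\lesssim n^2m_K .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that for $e\notin U$ and $2\le j\le K$,
\begin{equation}\label{eq:step1}
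\partial_eP^U=\sum_{|S|<j}w_S\,x^{S\setminus e}P^{U\cup S}+\sum_{|S|=j}x^{S\setminus e}\,W_S .
\end{equation}
Here $S$ ranges over sets that contain $e$ and avoid $U$, the $w_S$ are numbers with $w_{\{e\}}=p_e$, and the $W_S$ are polynomials.
For $|S|\ge2$, both $|w_S|$ and $\|W_S\|$ are $\lesssim\omega(S)$.

By a \emph{term on $S$} we mean an expression
\[
\E\Big[\prod_{f\in S}h_f^{(l_f)}(Y_f)\prod_{f\notin S\cup U}\big(1+h_f(Y_f)x_f\big)\Big],\qquad Y\sim N(0,\widetilde\Gamma),
\]
where the covariance matrix $\widetilde\Gamma$ is obtained from $\Gamma$ by multiplying off-diagonal entries with an index in $S$ by numbers in $[0,1]$.
Thus $\partial_eP^U$ is a term on $\{e\}$ with $l_e=0$.

Given a term on $S$, multiply the entries of $\widetilde\Gamma$ between $S$ and its complement by $\theta\in[0,1]$.
At $\theta=0$ the term factors as $P^{U\cup S}\,\E\prod_{f\in S}h_f^{(l_f)}(Y_f)$.
By \eqref{eq:interp}, its derivative in $\theta$ is a sum over $f\in S$ and $f'\notin S\cup U$ of $\widetilde\Gamma_{ff'}x_{f'}$ times a term on
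$S\cup\{f'\}$, in which $l_f$ is raised by one and $l_{f'}=1$. Integrate over $\theta$, and repeat with the new terms until the set has $j$ elements.
This gives \eqref{eq:step1}.

A given $S$ with $|S|=k\ge2$ is reached in at most $C$ ways. Each way defines a tree $T$ on $S$, carries a weight at most
$\prod_{\{f,f'\}\in T}|\sigma_{ff'}|\lesssim\prod_{\{f,f'\}\in T}r_{ff'}$, and ends with $1\le l_f\le5$ for all $f\in S$.
The scalar factor and the norm of the term are both at most $\E\prod_{f\in S}|h_f^{(l_f)}(Y_f)|$. For $1\le l\le5$ and real $\lambda$,
\[
|h_f^{(l)}(y)|\le C\eta^{-l/2}e^{-(\mu_f-y)^2/(4\eta)}\lesssim e^{\lambda(\mu_f-y)+\eta\lambda^2}.
\]
The variance of $\sum_{f\in S}Y_f$ is at most $V(S)$. Taking $\lambda=kt/V(S)\le t$, we get
\[
\E\prod_{f\in S}|h_f^{(l_f)}(Y_f)|\lesssim\exp\{-\lambda kt+\lambda^2V(S)/2\}=p^{k^2/V(S)} .
\]
This proves the bounds on $w_S$ and $W_S$.

\emph{Step 2.} We show by induction on $j$ that, whenever $|U|+j\le K$ and $e\notin U$,
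\begin{equation}\label{eq:step2}
\partial_eP^U=\sum_{k=1}^{j-1}G_k\,P+R .
\end{equation}
Here $G_k$ is homogeneous of degree $k-1$ in $x$, and the absolute values of its coefficients in $x$ have sum $\lesssim m_k$.
The polynomial $R$ contains only monomials of degree at least $j-1$ in $x$, and $\|R\|\lesssim m_j$.

For $j=1$ take $R=\partial_eP^U$. For $j\ge2$ start from \eqref{eq:step1}. By Lemma \ref{lem:tree}, its last sum can be put into $R$.
For $|S|=k<j$, expand $P^{U\cup S}$ by \eqref{eq:restore}. The leading term $P$ contributes to $G_k$.
Each of the other terms, of which there are at most $K$, has the form $-x_f\partial_fP^{U'}$ with $|U'|<|U|+k$.
Apply the induction hypothesis to it with $j-k$ in place of $j$. After summing over $S$, we obtain contributions to $G_{k+l}$ of size $\lesssim m_km_l$ for $l<j-k$.
We also obtain a remainder of norm $\lesssim m_km_{j-k}$, whose monomials have degree at least $j-1$. Now \eqref{eq:submult} completes the induction.

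\emph{Step 3.} Take $U=\emptyset$ and $j=K$. Since $P=1$ at $x=0$, \eqref{eq:step2} shows that $\sum_kG_k$ is the Taylor polynomial of $\partial_e\log P$ of degree $K-2$.
Thus $G_k=\partial_e\cK_k/k!$, which gives \eqref{eq:cum}.
Finally, substitute $x\mapsto sx$ in \eqref{eq:step2}, multiply by $x_e$ and sum over $e$. The left side becomes $dP_s/ds$, and
$\sum_ex_e\partial_e\cK_k=k\cK_k$. This gives \eqref{eq:ode}.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:deg}}

Passing from a multigraph to its degree sequence is the substitution $z_{\{v,w\}}\mapsto z_vz_w$. It respects products and does not increase the norm.
In this subsection all series are written in the node variables $z_1,\dots,z_n$. Put
\[
\bar z=\frac1n\sum_vz_v,\qquad y_v=z_v-\bar z,\qquad H_\lambda=\exp\Big\{\frac{n\lambda}2(\bar z^2-1)\Big\}.
\]
Then $H_\lambda$ is the degree law of a homogeneous Poisson multigraph, with loops, of mean degree $\lambda$.

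\begin{lemma}\label{lem:smooth}
For fixed integers $a,j\ge0$, every $\lambda>0$ and every real array $c$ indexed by $j$ nodes,
\[
\Big\|(\bar z^2-1)^a\sum_{v_1,\dots,v_j}c(v_1,\dots,v_j)\,y_{v_1}\cdots y_{v_j}\,H_\lambda\Big\|\le C(n\lambda)^{-a/2}\lambda^{-j/2}\|c\|_2 .
\]
\end{lemma}

\begin{proof}
Write $H_\lambda=H^{a+1}$, where $H=\E\bar z^{2M}$ and $M$ is Poisson with mean $\Lambda=n\lambda/(2a+2)$.
Since $(\bar z^2-1)H=\E[(M/\Lambda-1)\bar z^{2M}]$, its norm is at most $\Lambda^{-1/2}$. This uses $a$ of the factors $H$.

For the last factor, fix $M$ and let $\xi_1,\dots,\xi_{2M+j}$ be independent uniform nodes. As $y_v=\E[(n1(\xi_1=v)-1)z_{\xi_1}]$, we have
\[
\sum_v c(v)\,y_{v_1}\cdots y_{v_j}\,\bar z^{2M}=\E\big[Z\,z_{\xi_1}\cdots z_{\xi_{2M+j}}\big].
\]
Here $Z$ is the average, over $i_1<\dots<i_j$, of
\[
\sum_vc(v)\prod_{l=1}^j\big(n1(\xi_{i_l}=v_l)-1\big).
\]
These variables are centered in each argument, so they are orthogonal. Each is $n^j$ times an orthogonal projection of $c$ evaluated at a uniform index,
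so its second moment is at most $n^j\|c\|_2^2$. The norm is therefore at most
$\E|Z|\le\binom{2M+j}{j}^{-1/2}n^{j/2}\|c\|_2$. Average over $M$, using
$\E\binom{2M+j}{j}^{-1}\le j!\,\E[M!/(M+j)!]\le j!\Lambda^{-j}$.
\end{proof}

\begin{lemma}\label{lem:KH}
In case (a), for $2\le k\le5$, we have $\|\cK_kH_\lambda\|\lesssim n^2m_k\min\{1,(n\lambda^k)^{-1/2}\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:cum}, $\|\cK_k\|\lesssim n^2m_k$, so we may assume $n\lambda^k\ge1$. Insert
\[
x_{\{v,w\}}=(\bar z^2-1)+\bar zy_v+\bar zy_w+y_vy_w\qquad(v<w)
\]
in each of the $k$ factors of $\cK_k$. Consider one of the resulting $4^k$ sums, in which the first summand is chosen $a$ times and the last $l$ times.
Apart from a power of $\bar z$, which has norm one, it has the form in Lemma \ref{lem:smooth} with $j=k-a+l$.
Its array $c$ is obtained by summing $\kappa$ over the endpoints that do not appear. The lemma gives the bound $Cn^{-a/2}\lambda^{-(k+l)/2}\|c\|_2$.

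By \eqref{eq:cum} and the symmetry of $\kappa$, we have $\|c\|_1\lesssim n^2m_k$.
If $j\ge1$, fixing an entry of $c$ fixes an endpoint of one dyad, so $\|c\|_\infty\lesssim nm_k$.
If $l\ge1$, it fixes a whole dyad, so $\|c\|_\infty\lesssim m_k$. Now use $\|c\|_2^2\le\|c\|_1\|c\|_\infty$.
If $l=0$, then $j\ge1$ or $a\ge1$, and the bound is $\lesssim n^2m_k(n\lambda^k)^{-1/2}$.
If $l\ge1$, it is $\lesssim n^2m_k(n\lambda^k)^{-1/2}(n\lambda^l)^{-1/2}$, and $n\lambda^l\ge1$ because $l\le k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deg}]
We are in case (a). Put
\[
\mathcal L=\frac q2\sum_v(z_v^2-1),\qquad J_s=P_s\exp\{(1-s)(\cK_1+\mathcal L)\}.
\]
Then $J_1$ is the law of $d$, while $J_0$ does not depend on $\Sigma$. Since $p_e\ge q$, the law $J_s$ is the product of $H_\lambda$, with $\lambda=nq(1-s)$,
and another probability law. By \eqref{eq:ode}, in which the term $\cK_1$ now cancels,
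\[
\|J_1-J_0\|\lesssim n^2m_6+\frac1{nq}\int_0^{nq}\Big(\|\mathcal LH_\lambda\|+\sum_{k=2}^5\|\cK_kH_\lambda\|\Big)d\lambda .
\]
We bound the three parts in turn. First, $n^2m_6=n^2p^{-1/2}\varepsilon^5\le(\sqrt n\,\varepsilon)^5$.

Second, $\int_0^{nq}\min\{1,(n\lambda^k)^{-1/2}\}\,d\lambda\le Cn^{-1/k}\log n$. By Lemma \ref{lem:KH}, the term of order $k$ is
\[
\lesssim n^{1-1/k}p^{-D_k}\varepsilon^{k-1}\le(\sqrt n\,\varepsilon)^{k-1},
\]
because $1-1/k+D_k=(k-1)/2$ for $2\le k\le5$.

Third, $\mathcal L=(q/2)\{n(\bar z^2-1)+\sum_vy_v^2\}$. By Lemma \ref{lem:smooth},
$\|\mathcal LH_\lambda\|\le Cq\min\{n,\sqrt{n/\lambda}+\sqrt n/\lambda\}$. Its contribution is at most
$C(\sqrt q+n^{-1/2}\log n)\lesssim\sqrt n\,p$.

Thus $\|J_1-J_0\|\lesssim\sqrt n\,\varepsilon$. The same bound holds for $\Sigma=I$, with the same $J_0$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:graph}}

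We treat model \eqref{eq:block}. We are in case (b) with $p=1/n$, and we return to the dyad variables $z_e$.
Let $F$ be a function of multigraphs with $|F|\le1$ that depends only on the class of the underlying simple graph.
Write $\langle\nu,F\rangle$ for its integral against $\nu$. Put
\[
Q_\tau=\exp(\tau\cK_1),\qquad J_s=P_sQ_\tau,\qquad\tau=1-s .
\]
Again $J_1=P$, and $J_0$ does not depend on $\Sigma$. By \eqref{eq:ode},
\[
|\langle J_1-J_0,F\rangle|\lesssim n^2m_3+\int_0^1|\langle\cK_2J_s,F\rangle|\,ds ,
\]
and $n^2m_3=(n^{3/5}\varepsilon)^2\le n^{3/5}\varepsilon$. It suffices to show that the integral is $\lesssim n^{3/5}\varepsilon$.

Under $Q_\tau$ the multiplicities $N_e$ are independent Poisson variables, and $x^SQ_\tau$ has density $\prod_{e\in S}(N_e/(\tau p_e)-1)$ with respect to $Q_\tau$.
These densities are orthogonal. So, for any coefficients $c_S$,
\begin{equation}\label{eq:bessel}
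\Big\|\sum_{|S|=k}c_Sx^SJ_s\Big\|\le(\tau q)^{-k/2}\Big(\sum_Sc_S^2\Big)^{1/2}.
\end{equation}

\emph{Step 1: reduction to two shapes.}
Since $F$ ignores multiplicities, $\langle x_e^2J_s,F\rangle=-\langle x_eJ_s,F\rangle$.
By \eqref{eq:bessel}, the diagonal part of \eqref{eq:K2} contributes $\lesssim(n\tau)^{-1/2}$. Its integral is $\lesssim n^{-1/2}\le n^{3/5}\varepsilon$.

The rest of $\cK_2$ consists of two sums $\sum_vc(v)x_v$ over tuples $v=(v_1,\dots,v_j)$ of distinct nodes.
In one, $j=3$ and $x_v=x_{\{v_1,v_2\}}x_{\{v_2,v_3\}}$. In the other, $j=4$ and $x_v=x_{\{v_1,v_2\}}x_{\{v_3,v_4\}}$.
Fix one of them. By the definition of $b_n$, the sum of $|c(v)|$ is
\begin{equation}\label{eq:masses}
\lesssim p\varepsilon\ \text{ with $v_1,v_2$ fixed},\qquad \lesssim\varepsilon\ \text{ with any one $v_i$ fixed},\qquad\lesssim n\varepsilon\ \text{ in total}.
\end{equation}
We shall spread the coefficients $c(v)$ over many tuples without changing the integral of $F$ much, and then apply \eqref{eq:bessel}.

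\emph{Step 2: a random replacement of nodes.}
Let $L=n^{1/5}$. Put two nodes in the same bin if they have the same attribute and the same value of $\lfloor L\alpha_i\rfloor$.
By Condition \ref{c1}, the parameters of nodes with a common attribute differ by $O(t)$, so there are $\lesssim L$ bins.
Rank each bin by the value of $\alpha$, breaking ties arbitrarily.

If node $i$ has rank $r$ in a bin of size $m$, let $i^-$ be uniform among ranks $1,\dots,r$ and let $i^+$ be uniform among ranks $r,\dots,m$. Put
\[
\Pi_{ik}=\Pr(i^-=k)+\Pr(i^+=k),\qquad \pi_i=\frac1r+\frac1{m+1-r}.
\]
Then $\Pi_{ik}\le\pi_i\le2$ and $\sum_i\pi_i\lesssim L$. The rows of $\Pi$ sum to $2$, and its columns sum to at most $2(1+\log n)$.

Given a tuple $v$, draw all the $v_i^-$ and $v_i^+$ independently. Call the draw \emph{good} if the $3j$ nodes $v_i,v_i^-,v_i^+$ are distinct.
A draw fails to be good with probability at most $C\sum_i\pi_{v_i}$.
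Given a good draw, choose $w_i\in\{v_i^-,v_i^+\}$ independently, with probabilities such that $\E\alpha_{w_i}=\alpha_{v_i}$.
This is possible because $\alpha_{v_i^-}\le\alpha_{v_i}\le\alpha_{v_i^+}$.

\emph{Step 3: the replacement has little effect.}
We claim that, conditionally on a good draw,
\begin{equation}\label{eq:swap}
\big|\E_w\langle x_wJ_s,F\rangle-\langle x_vJ_s,F\rangle\big|\lesssim\varepsilon+L^{-2}.
\end{equation}
Let $W$ be the set of the $3j$ nodes, and let $U$ be the set of dyads that meet $W$.
For $\theta\in\R^W$ define a law $J(\theta)$ as follows. The dyads outside $U$ have their joint law under $J_s$.
The dyads in $U$ are independent of them and of each other, with laws
\[
(1+sp_ex_e)\exp(\tau p_ex_e),
\]
where $p_e$ is computed with $\theta$ in place of $\alpha_W$. Since $|U|\le12n$, Lemma \ref{lem:decouple} gives $\|J_s-J(\alpha_W)\|\lesssim\varepsilon$.

Put $\Theta(\theta)=\langle x_vJ(\theta),F\rangle$. Let $\theta^w$ be obtained from $\alpha_W$ by exchanging the coordinates $v_i$ and $w_i$ for each $i$.
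The corresponding permutation of nodes preserves attributes and fixes every dyad outside $U$. By the invariance of $F$,
\[
\langle x_wJ(\alpha_W),F\rangle=\Theta(\theta^w).
\]
Let $\theta^0$ take the value $\alpha_{v_i}$ at each of $v_i,v_i^-,v_i^+$. Both $\alpha_W$ and $\theta^w$ lie within $1/L$ of $\theta^0$ in every coordinate.
In this region, each of the $O(n)$ factors of $J(\theta)$ that depend on $\theta$ has first and second derivatives of norm $\lesssim p=1/n$.
So the second derivatives of $\Theta$ are $\lesssim1$, and $\Theta$ differs from its first-order Taylor polynomial at $\theta^0$ by $\lesssim L^{-2}$.

Again by invariance, $\Theta$ is symmetric in the coordinates $v_i^-$ and $v_i^+$, which are equal at $\theta^0$.
The Taylor polynomial is therefore an affine function of the quantities $\theta_{v_i}$ and $\theta_{v_i^-}+\theta_{v_i^+}$.
At $\theta=\theta^w$, the first has mean $\alpha_{v_i}$. The second has mean $\alpha_{v_i^-}+\alpha_{v_i^+}$, because an exchange preserves the sum of the three coordinates.
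Hence $|\E_w\Theta(\theta^w)-\Theta(\alpha_W)|\lesssim L^{-2}$, and \eqref{eq:swap} follows.

\emph{Step 4: conclusion.}
Let $\tilde c(w)=\sum_vc(v)\Pr(\text{the draw from $v$ is good and yields }w)$. This array is supported on tuples of distinct nodes.
By \eqref{eq:masses}, \eqref{eq:swap} and Step 2,
\begin{equation}\label{eq:replace}
\Big|\Big\langle\sum_v\big(c(v)-\tilde c(v)\big)x_vJ_s,F\Big\rangle\Big|\lesssim n\varepsilon(\varepsilon+L^{-2})+L\varepsilon\lesssim n^{3/5}\varepsilon .
\end{equation}
Next, $|\tilde c(w)|\le\sum_v|c(v)|\prod_i\Pi_{v_iw_i}$. The matrix $B=\Pi\Pi^\top$ has row sums $\lesssim1$ and entries $B_{ik}\le2\pi_i\le4$. Therefore
\[
\|\tilde c\|_2^2\le\sum_{v}|c(v)|\sum_{v'}|c(v')|\prod_{i=1}^jB_{v_iv_i'}
\lesssim\sum_v|c(v)|\,\pi_{v_3}\,p\varepsilon\lesssim Lp\varepsilon^2 .
\]
In the middle step we bounded the factors with $i\ge3$ by $C\pi_{v_3}$, summed $|c(v')|$ with $v_1',v_2'$ fixed, and then used the row sums of $B$.
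Each pair of dyads comes from a bounded number of tuples. So \eqref{eq:bessel} and the trivial bound give
\[
\Big\|\sum_v\tilde c(v)x_vJ_s\Big\|\lesssim\min\big\{n\varepsilon,\ \sqrt{nL}\,\varepsilon/\tau\big\}.
\]
As $\sqrt{nL}=n^{3/5}$, the integral over $\tau\in(0,1)$ is $\lesssim n^{3/5}\varepsilon$.
With \eqref{eq:replace} and Step 1, this gives $|\langle P-J_0,F\rangle|\lesssim n^{3/5}\varepsilon$ uniformly in $F$.
The same bound holds for $\Sigma=I$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

The order of $b_n$ follows from Lemma \ref{lem:corr}.

(i) Consider a joint cumulant of at most four edge indicators, with repetitions allowed. Let $g$ be the largest gap between their consecutive ranks.
The cumulant is at most $Cp_e$ in absolute value. It is also at most $C\rho^g$. Indeed, it would vanish if the two sides of the gap were independent,
and for a Gaussian autoregression the correlation between functions of the two sides is at most $\rho^g$.
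There are $O((g+1)^3)$ tuples that contain a given dyad and have largest gap at most $g$.
Hence the absolute cumulants of order at most four that involve a given dyad have sum $\lesssim p$.

Let $Z=\sum_v(d_v-\E d_v)^2$. Then
\[
\mathrm{Var}(Z)=\sum_{v,w}\big\{\mathrm{cum}(d_v,d_v,d_w,d_w)+2\Cov(d_v,d_w)^2\big\}\lesssim n^2p+n(np)^2\lesssim n^3p^2 ,
\]
because each quadruple of dyads is counted at most four times and $\sum_w|\Cov(d_v,d_w)|\lesssim np$. The same bound holds under independence.
All covariances between edges are nonnegative, and at least $\binom{n-1}2$ pairs of consecutive dyads share a node.
By Lemma \ref{lem:corr}, the mean of $Z$ exceeds its mean under independence by $\gtrsim n^2p^{1+\psi(\rho)}$.
The ratio of this gap to either standard deviation is $\gtrsim n^{1/2-\gamma\psi(\rho)}$, and the exponent is positive for $\rho>\rho_\gamma$.
Chebyshev's inequality gives $\TV(d,d^0)\to1$.

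(ii) Let $\mu$ be the common threshold. Integrating the normal density over the cube $[\mu-1,\mu]^k$ shows that $k\in\{2,3\}$ given sides of a chosen triangle are all present with probability
$\gtrsim n^{-k/(1+(k-1)\rho)}$. Different chosen triangles are independent.

The number of chosen triangles that are complete is therefore binomial, with mean $\gtrsim n^{2-3/(1+2\rho)}$. The exponent is positive for $\rho>1/4$.
In $A^0$ the total number of triangles has mean $\lesssim1$. Thus the triangle count separates $[A]$ from $[A^0]$.
In the same way, the number of chosen triangles with at least two sides present has mean $\gtrsim n^{2-2/(1+\rho)}$ in $A$ and mean $\lesssim1$ in $A^0$.
It separates the labelled networks for every $\rho>0$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Every assertion concerns the law of $d$. By Theorem \ref{thm:deg} we may assume that the edges are independent.

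Let $G(\alpha)$ have coordinates $\sum_{j\ne i}\Phi(\alpha_i+\alpha_j)$. For $n\ge3$ it is the gradient of a strictly convex function, so \eqref{eq:moment} has at most one solution.
Its Jacobian $V$ at $\alpha$ is symmetric, with $v_{ij}=\phi(\mu_{ij})\asymp tq$ for $i\ne j$ and $v_{ii}=\sum_{j\ne i}v_{ij}$.
We use Proposition 1 of Yan, Zhao and Qin (2015). It states that for a symmetric matrix with these diagonal entries and with off-diagonal entries in $[m,M]$, $m>0$,
all entries of $V^{-1}-\mathrm{diag}(1/v_{ii})$ are $O(M^2/(n^2m^3))$.
Here they are $O(1/(n^2tq))$, and so $\|V^{-1}\|_\infty=O(1/(tnq))$.

Let $\Delta=d-\E d$. By Bernstein's inequality, $\|\Delta\|_\infty\le Ct\sqrt{nq}$ with probability tending to one. For $\|\delta\|_\infty\le1/t$, the remainder
$R(\delta)=G(\alpha+\delta)-G(\alpha)-V\delta$ satisfies $\|R(\delta)\|_\infty\le Cnqt^2\|\delta\|_\infty^2$.
Since $t^4=o(nq)$, the map $\delta\mapsto V^{-1}(\Delta-R(\delta))$ sends a cube of radius $C'(nq)^{-1/2}$ into itself.
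By Brouwer's theorem it has a fixed point, which is $\widehat\alpha-\alpha$. This proves existence and the rate, and shows that
\[
\widehat\alpha-\alpha=V^{-1}\Delta+O_p\big(t/(nq)\big)
\]
in the maximum norm.

The variable $(V^{-1}\Delta)_i-\Delta_i/v_{ii}$ is a combination of the independent variables $a_e-p_e$ with coefficients $O(1/(n^2tq))$.
Its variance is thus $O(1/(n^2t^2q))$. As $v_{ii}/\sqrt{\E d_i}\asymp t\sqrt{nq}$, we obtain
\[
\frac{v_{ii}}{\sqrt{\E d_i}}(\widehat\alpha_i-\alpha_i)=\frac{\Delta_i}{\sqrt{\E d_i}}+O_p\Big(n^{-1/2}+\frac{t^2}{\sqrt{nq}}\Big).
\]
The error is $o_p(1)$. Two degrees share only one dyad, and $\mathrm{Var}(d_i)\sim\E d_i\to\infty$, so Lindeberg's theorem gives the joint normal limit.
Finally, $d_i/\E d_i\to1$ and $\sum_{j\ne i}\phi(\widehat\alpha_i+\widehat\alpha_j)/v_{ii}\to1$ in probability, the latter because
$t\|\widehat\alpha-\alpha\|_\infty\to0$ in probability. \qed

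\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Barbour, A. D. (1987). Asymptotic expansions in the Poisson limit theorem. \emph{Ann. Probab.} 15, 748--766.

Barbour, A. D., Holst, L. and Janson, S. (1992). \emph{Poisson Approximation}. Oxford University Press.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.

Brydges, D. C. (1986). A short course on cluster expansions. In \emph{Critical Phenomena, Random Systems, Gauge Theories (Les Houches, 1984)}. North-Holland.

Cantwell, G. T. et al.\ (2020). Thresholding normally distributed data creates complex networks. \emph{Phys. Rev. E} 101, 062302.

Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. \emph{Ann. Appl. Probab.} 21, 1400--1435.

Holland, P. W. and Leinhardt, S. (1981). An exponential family of probability distributions for directed graphs. \emph{J. Amer. Statist. Assoc.} 76, 33--50.

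Holst, L. and Janson, S. (1990). Poisson approximation using the Stein--Chen method and coupling: number of exceedances of Gaussian random variables. \emph{Ann. Probab.} 18, 713--723.

Janson, S. (2010). Asymptotic equivalence and contiguity of some random graphs. \emph{Random Structures Algorithms} 36, 26--45.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} 10, 1181--1197.

McKay, B. D. and Wormald, N. C. (1997). The degree sequence of a random graph. I. The models. \emph{Random Structures Algorithms} 11, 97--117.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

Roos, B. (1999). On the rate of multivariate Poisson convergence. \emph{J. Multivariate Anal.} 69, 120--134.

Shi, D., Zhang, H., Wang, T. and Wang, J. (2026). A multilayer probit network model for community detection with dependent edges and layers. arXiv:2601.09161.

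Stewart, J. R. (2024). Consistency of empirical distributions of sequences of graph statistics in networks with dependent edges. arXiv:2404.11438.

Wang, Q., Zhang, Y. and Yan, T. (2022). Asymptotic theory in network models with covariates and a growing number of node parameters. arXiv:2207.09861.

Wang, Y., Leng, C. and Yin, G. (2026). Scalable composite likelihood inference for directed probit networks. arXiv:2611.19522.

Yan, T. (2018). A probit network model with arbitrary dependence. arXiv:1803.09971.

Yan, T. and Xu, J. (2013). A central limit theorem in the $\beta$-model for undirected random graphs with a diverging number of vertices. \emph{Biometrika} 100, 519--524.

Yan, T., Zhao, Y. and Qin, H. (2015). Asymptotic normality in the maximum entropy models on graphs with an increasing number of parameters. \emph{J. Multivariate Anal.} 133, 61--76.

\endgroup
\end{document}
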